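\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\re}{\operatorname{Re}}
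\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\xrightarrow{\,d\,}}

\begin{document}

\title{Entropy and the Periodogram of a Single Point Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Fourier transform of one realization of a point process at a
random frequency. For every stationary ergodic process with local second
moments, and for almost every realization, this transform is asymptotically the
sum of two terms: the transform of the conditional mean of the process given
its Pinsker factor, and a complex Gaussian that is independent of it given the
frequency. If the first term has singular spectrum, the periodogram values of
almost every pattern follow the exponential law used in tests of
hyperuniformity. We then show that the Gaussian term is exactly the noise forced
by entropy. It is present in every sequence of finite ensembles with the local
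statistics, second moments and entropy of the process, and in some such sequence
nothing else is present. Hence the exponential law holds for all these
ensembles if and only if the Pinsker term has singular spectrum. For subsets of
$\bZ^d$, this is equivalent to the locally typical patterns that violate the law
having strictly smaller entropy. No mixing or cumulant condition is assumed.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

Let $\eta$ be a point process on $\bR^d$ with intensity $\rho>0$ and local
second moments. Write $\lambda_d$ for Lebesgue measure,
$M:=\eta-\rho\lambda_d$ and $\chi_u(x):=e^{2\pi i\langle x,u\rangle}$. A
\emph{window} is a bounded, Borel, Riemann integrable function
$h:\bR^d\to\bC$ supported in $[-1,1]^d$. The Fourier transform of the pattern
and, when $\|h\|_2=1$, its periodogram are
\[
    Z_R(u;h):=R^{-d/2}M\bigl(h(\cdot/R)\chi_u\bigr),
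    \qquad
    I_R(u):=\rho^{-1}|Z_R(u;h)|^2.
\]
The hyperuniformity tests of Klatt, Last and Henze \cite{KLH26} and of
Bj\"orklund \cite{Bjo26a} rest on the \emph{exponential law}: $I_R(u)$ behaves
like the structure factor at $u$ times an $\operatorname{Exp}(1)$ variable. In
\cite{Bjo26a} the frequencies are drawn at random, and the law is obtained from
completely positive entropy (CPE) through \cite{Bjo26b}. That limit theorem
averages over the pattern, whereas the observer has one pattern and can vary
only the frequency. Moreover, simulated patterns usually come from finite
ensembles that merely approximate a stationary process. We ask which law one
pattern produces, and how much of it is determined by local statistics and
entropy.

Throughout, the law of $\eta$ is invariant and ergodic under the translations
$T_k\eta:=\eta-k$, $k\in\bZ^d$. After a change of scale this covers every
stationary ergodic process: an ergodic $\bR^d$-action has countably many
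eigenvalues, so $t\bZ^d$ acts ergodically for all but countably many $t>0$. It
also covers ergodic random subsets of $\bZ^d$. Put $Q:=[0,1)^d$. An equivariant
random signed measure $\nu$ with $|\nu|(Q)\in L^2$ has a spectral measure
$\sigma_\nu$, given for Schwartz $f$ by
\begin{equation}
\label{eq:spectral}
    \int_Q\E\bigl|\nu(f(\cdot+v))\bigr|^2\,dv=\int|\hat f|^2\,d\sigma_\nu,
    \qquad \hat f(u):=\int f\,\overline{\chi_u}\,d\lambda_d .
\end{equation}
For stationary $\eta$, $\sigma_M$ is the Bartlett measure. We write
$\rho S_\eta$ for the density of its absolutely continuous part.

Let $\Pi$ be the Pinsker $\sigma$-algebra of the $\bZ^d$-action, that is, its
largest factor of zero entropy. Split
\[
    M=M_\Pi+M_0,\qquad M_\Pi:=\E[M\mid\Pi].
\]
Correspondingly $Z_R=Z_R^\Pi+Z_R^0$ and $\sigma_M=\sigma_\Pi+\sigma_0$. The
term $M_0$ vanishes exactly when $\eta$ has zero entropy.

\medskip\noindent\textbf{Informal result.}\
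Seen from a random frequency, $Z_R^0$ is Gaussian noise for almost every
pattern, whatever $Z_R^\Pi$ does. This noise cannot be removed without changing
the local statistics or losing entropy, while $Z_R^\Pi$ can.

\subsection{The limit for one pattern}
\label{subsec:intro-one}

Let $R\to\infty$ along a fixed sequence whose gaps are bounded below, such as
the integers. A \emph{design} is a sequence of probability measures $\mu_R$,
supported in a fixed ball and converging weakly to some $\mu$, with
\[
    \sup_u\mu_R\bigl(B(u,1/R)\bigr)=O(R^{-d}).
\]
Then $\mu$ has a bounded density. One example is a \emph{constant design}
$\mu_R=\mu$, such as the uniform law on $B_r:=B(0,r)$. Another is the uniform
law on the grid $R^{-1}\bZ^d\cap B_r$. Let $U_R\sim\mu_R$ and $U\sim\mu$ be
independent of the pattern. Let $G$ be circularly symmetric complex Gaussian
white noise, so that $G(h)$ is linear in $h$ and $\E|G(h)|^2=\|h\|_2^2$. Let
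$W\sim\operatorname{Exp}(1)$ be independent of $U$.

\begin{maintheorem}[One pattern]
\label{thm:one}
Let $\eta$ be invariant and ergodic under $\bZ^d$, with positive intensity and
local second moments. Then $d\sigma_0=\rho S_0\,d\lambda_d$ for some
$S_0\geq0$. Fix a design. For almost every pattern and all windows
$h_1,\ldots,h_p$, the laws of
\[
    \Bigl(U_R,\ \bigl(Z_R^\Pi(U_R;h_i)\bigr)_{i\leq p},\
    \bigl(Z_R^0(U_R;h_i)\bigr)_{i\leq p}\Bigr),
\]
in which only $U_R$ is random, are tight. Every limit point is the law of a
vector
\[
    \Bigl(U,\ V,\ \bigl(\sqrt{\rho S_0(U)}\,G(h_i)\bigr)_{i\leq p}\Bigr)
\]
with $G$ independent of $(U,V)$.
\end{maintheorem}

Below, singular means singular with respect to $\lambda_d$, and includes the
zero measure.

\begin{corollary}[Exponential law]
\label{cor:exponential}
Suppose in addition that $\sigma_\Pi$ is singular. Then, for almost every
pattern,
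\[
    \bigl(U_R,I_R(U_R)\bigr)\dto\bigl(U,S_\eta(U)W\bigr).
\]
If the design is constant and $S_\eta(U)>0$ almost surely, the law of $I_R(U)$
converges in total variation.
\end{corollary}

\subsection{The noise forced by entropy}
\label{subsec:intro-entropy}

Let $\xi_j(\eta)$ list the numbers of points in the dyadic subcubes of $Q$ of
side $2^{-j}$, each truncated at $j$. A function is \emph{local} if, for some
$j$, it depends on finitely many of the $\xi_j\circ T_k$. For integer $R$ put
$\Lambda_R:=\bZ^d\cap RQ$. If $f$ takes finitely many values, the
\emph{$f$-name} of a pattern $\omega$ is $(f(T_k\omega))_{k\in\Lambda_R}$. We
write $H$ for Shannon entropy and $\ent(f)$ for the limit of
$R^{-d}H(f\text{-name of }\eta)$.

Let $\eta_R$ be random finite patterns in $RQ$, with arbitrary laws, where
$R\to\infty$ along integers. We call $(\eta_R)$ an \emph{exact approximation}
of $\eta$ if
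\begin{enumerate}
\item[(E1)] $R^{-d}\sum_{k\in\Lambda_R}f(T_k\eta_R)\to\E f(\eta)$ in
probability for every local $f$;
\item[(E2)] $R^{-d}\sum_{k\in\Lambda_R}\E\,\eta_R(k+Q)^2\to\E\,\eta(Q)^2$;
\item[(E3)] $R^{-d}H(\xi_j\text{-name of }\eta_R)\to\ent(\xi_j)$ for every $j$.
\end{enumerate}
Under (E1), the limit in (E3) is the largest possible. The restrictions of
$\eta$ to $RQ$ form an exact approximation, and
Proposition~\ref{prop:relative} gives a criterion in terms of relative entropy.
We define $Z_R$ and $I_R$ for $\eta_R$ as above, with $h=\ind_Q$. The sequence
\emph{obeys the exponential law} if, for every constant design, the law of
$I_R(U)$ given $\eta_R$ converges weakly, in probability, to that of
$S_\eta(U)W$.

\begin{maintheorem}[Finite ensembles]
\label{thm:ensembles}
Let $\eta$ be as in Theorem~\ref{thm:one}, and fix a constant design.
\begin{enumerate}
\item For every exact approximation there are functions $V_R$, determined by
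$\eta_R$, such that the Prokhorov distance between the laws, given $\eta_R$, of
\[
    \bigl(U,Z_R(U)\bigr)
    \qquad\text{and}\qquad
    \bigl(U,\,V_R(U)+\sqrt{\rho S_0(U)}\,G(\ind_Q)\bigr)
\]
tends to zero in probability. Here $G$ is independent of $(\eta_R,U)$.
\item If $\sigma_\Pi$ is singular, one can always take $V_R=0$.
\item For every $\eta$, one can take $V_R=0$ for some exact approximation.
\end{enumerate}
Consequently, every exact approximation of $\eta$ obeys the exponential law if
and only if $\sigma_\Pi$ is singular.
\end{maintheorem}

For $\eta\subset\bZ^d$ this becomes a counting statement. Write $\ent(\eta)$
for the entropy per site. Call $x\subset\Lambda_R$ \emph{$j$-typical} if its
empirical distribution of $\Lambda_j$-blocks is within $1/j$, in total
variation, of the law of $\eta\cap\Lambda_j$. Call $x$
\emph{$\varepsilon$-exceptional} if the law of its periodogram at $U$ is at
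Prokhorov distance more than $\varepsilon$ from that of $S_\eta(U)W$.

\begin{corollary}[Entropy gap]
\label{cor:gap}
Let $\eta$ be an ergodic random subset of $\bZ^d$ of positive intensity. Then
$\sigma_\Pi$ is singular if and only if, for every constant design and every
$\varepsilon>0$, there are $j\geq1$ and $c>0$ such that, for all large $R$,
\[
    \#\{x\subset\Lambda_R:\ x\text{ is $j$-typical and
    $\varepsilon$-exceptional}\}\leq e^{(\ent(\eta)-c)R^d}.
\]
\end{corollary}

\medskip\noindent\textbf{Scope.}\
The frequency law has a fixed absolutely continuous limit. We make no claim at
a prescribed frequency or on balls that shrink with $R$. We give no rate in
Theorem~\ref{thm:one} and do not compute $c$ in Corollary~\ref{cor:gap}. When
$\sigma_\Pi$ is not singular, the term $V$ is not identified. In
Corollary~\ref{cor:exponential} the limit does not see singular spectrum, so the
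application to hyperuniformity in Subsection~\ref{subsec:test} assumes that
$\sigma_\Pi$ vanishes near the origin.

\subsection{Concrete classes}
\label{subsec:examples}

We use two facts from \cite{GTW00}. The Pinsker factor of a product is the
product of the Pinsker factors, and $\E[M\mid\Pi]$ is the same when computed in
an ergodic extension.

\begin{example}[CPE processes]
If $\eta$ is stationary, essentially free and CPE, its lattice action is CPE
\cite[Proposition~2.6]{Bjo26b}. Thus $\sigma_\Pi=0$. This is the concrete class
of \cite{Bjo26a}, and it contains the Poisson and sine processes.
\end{example}

\begin{example}[Randomized crystals and quasicrystals]
Let $\eta$ be an equivariant function of an ergodic system $Y$ with singular
spectrum and an independent marked Poisson process. Then $M_\Pi$ is a function
of $Y$, so $\sigma_\Pi$ is singular. This includes independently perturbed
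lattices, independently thinned regular model sets, and the matching process of
\cite{KLY20}, which is a main test case in \cite{KLH26}. If $Y$ is a uniformly
shifted lattice, $\sigma_\Pi$ is carried by the nonzero dual lattice vectors.
\end{example}

\begin{example}[Noisy Rudin--Shapiro sets]
Flip each sign of the stationary Rudin--Shapiro sequence independently with
probability $p$, and let $\eta\subset\bZ$ be the set of plus signs. Then
$S_\eta=1/2$ for every $p$ \cite{BG09}, whereas $S_0=2p(1-p)$. In this family
the entropy gap holds only for $p=1/2$.
\end{example}

\subsection{Relation to existing work}
\label{subsec:related}

The closest results are the central limit theorems at almost every fixed
frequency of Peligrad and Wu \cite{PW10}, Cohen and Conze \cite{CC13} and
Bj\"orklund \cite{Bjo26b}. From the last two we take the idea of decomposing
along a lexicographic filtration. Our results differ in three ways.
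\begin{enumerate}
\item \emph{Randomness.} The pattern is fixed, and the limit holds almost
surely.
\item \emph{Entropy.} The Pinsker factor is arbitrary, and the Gaussian term
separates from it.
\item \emph{Ensembles.} Theorem~\ref{thm:ensembles} applies to laws that are not
restrictions of a stationary process, and its condition is necessary as well as
sufficient.
\end{enumerate}

For independent signs, the almost sure Gaussian limit at a random frequency is
due to Salem and Zygmund \cite{SZ54}. Lemma~\ref{lem:martingale} uses their
product expansion, which McLeish \cite{McL74} adapted to martingales. The
empirical law of periodogram values was studied for independent data in
\cite{FL80}, for linear processes in \cite{CH80}, and for causal functions of
independent variables in \cite{SW07}. Extensions of the Salem--Zygmund theorem
under independence, Gaussianity or quantitative weak dependence appear in
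\cite{AP21,APP22,AP24}.

Matching local statistics and entropy is the hypothesis in Ornstein's notion of
a finitely determined process; see \cite{OW87}. That notion asks for closeness
in mean Hamming distance, and it characterizes Bernoulli processes.
Theorem~\ref{thm:ensembles} identifies the larger class in which the same
hypothesis forces the exponential law.

\section{Fourier sums of one pattern}
\label{sec:sums}

Fix a design and write $\|\cdot\|_R$ for the norm of $L^2(\mu_R)$. Constants in
$\lesssim$ do not depend on $R$ or on the pattern. For a multi-index $\alpha$
put $c_\alpha(u):=(2\pi iu)^\alpha/\alpha!$.

\subsection{Mean-square estimates}

\begin{lemma}[Sampling inequality]
\label{lem:sampling}
Fix $b>0$. Let $\nu$ be a finite complex measure on $B_{bR}$, and put
$g(u):=\nu(\chi_u)$ and $\Sigma:=\sum_k|\nu|(k+Q)^2$. Then
\begin{equation}
\label{eq:sieve}
    \|g\|_R^2+\sup_v\int_{v+Q}|g|^2\,d\lambda_d\lesssim\Sigma.
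\end{equation}
For compact $F$ and $\delta>0$, with an implied constant independent of both,
\begin{equation}
\label{eq:local-sieve}
    \int_F|g|^2\,d\mu_R\lesssim\int_{F+B_\delta}|g|^2\,d\lambda_d+o(1)\Sigma.
\end{equation}
\end{lemma}

\begin{proof}
Expanding $\chi_u(x-k)$ in a power series gives
\begin{equation}
\label{eq:series}
    g(u)=\sum_\alpha c_\alpha(u)\sum_k\chi_u(k)
    \int_{k+Q}(x-k)^\alpha\,d\nu(x).
\end{equation}
Since $\sum_\alpha\sup_Q|c_\alpha|<\infty$, Parseval's identity bounds the
integral over $Q$. Replacing $\nu$ by $\chi_v\nu$ bounds the integral over
$v+Q$.

Choose a Schwartz function $\varphi$ with $\hat\varphi=1$ on $B_b$, and put
$\varphi_R:=R^d\varphi(R\,\cdot)$. Then $g=g*\varphi_R$, so
$|g|^2\lesssim|g|^2*|\varphi_R|$. By the definition of a design, the function
$v\mapsto\int_F|\varphi_R(u-v)|\,d\mu_R(u)$ is uniformly bounded. Outside
$F+B_\delta$ it is $o(1)(1+|v|)^{-d-1}$. This proves \eqref{eq:local-sieve}, and
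taking for $F$ a ball that supports the design completes \eqref{eq:sieve}.
\end{proof}

Let $Z_R^\nu$ denote the transform with $\nu$ in place of $M$. For
$f\in L^2(\Pp)$ put
\[
    z_R(u;h,f):=R^{-d/2}\sum_{k\in\bZ^d}h(k/R)\chi_u(k)\,f\circ T_k .
\]
For a sequence of functions $g_R$ of $u$, write $\cN(g_R):=\limsup_R\|g_R\|_R$.
Part (c) below is the usual convergence to the diffraction measure; compare
\cite{Hof95}.

\begin{lemma}
\label{lem:ergodic}
Let $\nu$ be as in \eqref{eq:spectral}, with cell moments
$f_\alpha:=\int_Qx^\alpha\,d\nu$, and let $f\in L^2(\Pp)$. Almost surely, the
following hold for all windows $h$.
\begin{enumerate}
\item[(a)] $\cN(Z_R^\nu(\cdot;h))\lesssim\|h\|_2\,\||\nu|(Q)\|_2$ and
$\cN(z_R(\cdot;h,f))\lesssim\|h\|_2\|f\|_2$.
\item[(b)] There are constants $\varepsilon_p\to0$ such that
\[
    \cN\Bigl(Z_R^\nu(\cdot;h)-\sum_{|\alpha|\leq p}c_\alpha
    z_R(\cdot;h,f_\alpha)\Bigr)\leq\varepsilon_p\|h\|_2.
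\]
For $l\in\bZ^d$, the difference
$z_R(u;h,f\circ T_l)-\chi_u(-l)z_R(u;h,f)$ has $\cN=0$.
\item[(c)] $|Z_R^\nu(\cdot;h)|^2\lambda_d\to\|h\|_2^2\,\sigma_\nu$ vaguely.
\item[(d)] If $\sigma_\nu$ is singular, then $Z_R^\nu(U_R;h)\to0$ in probability
with respect to $U_R$.
\end{enumerate}
Parts \textup{(a)} and \textup{(b)} also hold with the norm of
$L^2(\Pp\otimes\mu_R)$, and \textup{(c)} also holds for expectations.
\end{lemma}

\begin{proof}
For $g\in L^1(\Pp)$, almost surely,
\begin{equation}
\label{eq:ergodic}
    R^{-d}\sum_kw(k/R)\,g\circ T_k\longrightarrow\E g\int w\,d\lambda_d
\end{equation}
for all bounded, compactly supported, Riemann integrable $w$. For rational
boxes with a corner at the origin this is the pointwise ergodic theorem. The
general case follows by linearity and approximation from above and below.

Together with \eqref{eq:sieve}, this gives (a). It also shows that changing the
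argument of $h$ by $O(1/R)$ produces an error with $\cN=0$: enclose the real and
imaginary parts of $h$ between continuous functions that are close in $L^2$.
This proves the last claim in (b), and allows us to replace $h(x/R)$ by $h(k/R)$
on $k+Q$. The first claim then follows from \eqref{eq:series}, because
$|f_\alpha|\leq|\nu|(Q)$. The same estimates hold after taking expectations.

For (c), consider the periodic function
$z_R(\cdot;h,f_\alpha)\overline{z_R(\cdot;h,f_{\alpha'})}$. It is bounded in
$L^1(Q)$. By \eqref{eq:ergodic}, its Fourier coefficients converge, almost surely
and in expectation, to $\|h\|_2^2$ times the correlations of $f_\alpha$ and
$f_{\alpha'}$. Applying (b) to uniform laws on balls, we obtain a deterministic
vague limit $\|h\|_2^2\sigma$, which is also the limit of the expectations. For
smooth $h$, insert $h(\cdot/R)\chi_u$ in \eqref{eq:spectral}. The shift by $v$
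contributes a phase and changes the argument of $h$ by $O(1/R)$. Hence
$\sigma=\sigma_\nu$.

For (d), let $K$ be a closed ball supporting the design. Choose a compact
$F_0\subset K$ with $\sigma_\nu(F_0)=0$ and $\mu(F_0)>1-\varepsilon$. A small
closed neighborhood $F$ of $F_0$ has $\sigma_\nu(F)<\varepsilon$ and
$\liminf\mu_R(F)>1-\varepsilon$. By \eqref{eq:local-sieve} and (c),
$\limsup\int_F|Z_R^\nu|^2\,d\mu_R\lesssim\varepsilon\|h\|_2^2$. Let
$\varepsilon\downarrow0$.
\end{proof}

\subsection{A martingale estimate}

The next lemma needs no stationarity. The multiplier $\Psi$ will yield
independence from the Pinsker term. We write $a\cdot X:=\sum_ia_iX_i$.

\begin{lemma}
\label{lem:martingale}
Put $N:=R^d$. Let $\Lambda\subset\bZ^d\cap B_{bR}$ be totally ordered. Let
$(X_k)_{k\in\Lambda}$ be $\bC^p$-valued martingale differences with
$|X_k|\leq b$, for a filtration with initial $\sigma$-algebra $\cG$. Let
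$a:\bR^d\to\bC^p$ and $q_*\geq0$ be continuous and deterministic, and let $\Psi$
be a $\cG$-measurable random function with $|\Psi|\leq1$. Put
\[
    L(u):=N^{-1/2}\re\sum_k\chi_u(k)\,a(u)\cdot X_k,
    \qquad
    q(u):=N^{-1}\sum_k|a(u)\cdot X_k|^2.
\]
Then, with probability at least $1-4e^{-cN^{1/4}}$,
\[
    \Bigl|\int\Psi\,\bigl(e^{iL}-e^{-q_*/4}\bigr)\,d\mu_R\Bigr|
    \leq CN^{-1/8}+C\int|q-q_*|\,d\mu_R .
\]
The constants $c,C>0$ depend only on $a,b,p$ and the design.
\end{lemma}

\begin{proof}
Let $x_k(u)$ be the $k$th summand of $L(u)$, so that $|x_k|\lesssim N^{-1/2}$.
Put
\[
    P_k:=\prod_{j<k}(1+ix_j),\qquad P:=\prod_{j\in\Lambda}(1+ix_j).
\]
These products are uniformly bounded. From
$\log(1+ix)=ix+x^2/2+O(|x|^3)$ we get
\[
    e^{iL}=Pe^{-\frac12\sum x_k^2}+O(N^{-1/2}),
    \qquad
    \frac12\sum_kx_k^2=\frac q4+\frac1{4N}\re\sum_k\chi_u(2k)(a\cdot X_k)^2.
\]
Expand the last square in coordinates and apply \eqref{eq:sieve}. The last term
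then has norm $O(N^{-1/2})$. It therefore suffices to show that
$|Y|\leq N^{-1/8}$ with the stated probability, where
\[
    Y:=\int\Psi'(P-1)\,d\mu_R=\sum_k\Delta_k,
    \qquad
    \Delta_k:=i\int\Psi'P_kx_k\,d\mu_R,
    \qquad \Psi':=\Psi e^{-q_*/4}.
\]

The $\Delta_k$ are martingale differences. They satisfy $|\Delta_k|\leq w_k$,
where
\[
    w_k^2:=\frac CN\sum_{g,\pm}
    \Bigl|\int g(u)P_k(u)\chi_u(\pm k)\,d\mu_R(u)\Bigr|^2
\]
and $g$ ranges over the bounded functions $\Psi'a_i$ and $\Psi'\overline{a_i}$.
The $w_k$ are predictable. We claim that, for every outcome,
\begin{equation}
\label{eq:variation}
    \sum_kw_k^2\lesssim N^{-1/2}.
\end{equation}

Cut $\Lambda$ into $O(\sqrt N)$ consecutive blocks of at most $\sqrt N+1$ sites,
and let $k^\circ$ be the first site in the block of $k$. By duality,
\eqref{eq:sieve} gives
\[
    \sum_{k\in\Lambda}\Bigl|\int f(u)\chi_u(\pm k)\,d\mu_R(u)\Bigr|^2
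    \lesssim\|f\|_R^2 .
\]
So if $P_k$ is replaced by $P_{k^\circ}$, each block contributes $O(1/N)$ to
\eqref{eq:variation}. The expansion of the logarithm also gives
\[
    |P_k-P_{k^\circ}|\lesssim\Bigl|\sum_{k^\circ\leq j<k}x_j\Bigr|+N^{-1/2}.
\]
By \eqref{eq:sieve}, $\|P_k-P_{k^\circ}\|_R^2\lesssim N^{-1/2}$. The replacement
thus costs $O(N^{-3/2})$ for each of the $O(N)$ sites, and
\eqref{eq:variation} follows.

For real $t$, the partial sums of $t\re\Delta_k-t^2w_k^2/2$ exponentiate to a
supermartingale, by Hoeffding's lemma. The same holds for the imaginary parts.
Hence \eqref{eq:variation} gives $\Pp(|Y|>y)\leq4e^{-cy^2\sqrt N}$. Take
$y=N^{-1/8}$.
\end{proof}

\section{The almost sure limit}
\label{sec:one}

The proof of Theorem~\ref{thm:one} applies to any equivariant signed measure $M$
with $|M|(Q)\in L^2$ over an ergodic $\bZ^d$-action, with $\rho S_0$ read as the
density of $\sigma_0$. We use the following form of the existence of perfect
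$\sigma$-algebras. It is due to Rokhlin and Sinai \cite{RS61} for $d=1$ and to
Kami\'nski \cite{Kam81} in general; see also \cite{KL94}. Let $\prec$ be the
lexicographic order.

\begin{theorem}[Rokhlin--Sinai, Kami\'nski]
\label{thm:perfect}
An ergodic $\bZ^d$-action on a standard probability space has a
$\sigma$-algebra $\cA\supset\Pi$ whose translates $\cA_k:=T_k^{-1}\cA$ increase
with respect to $\prec$ and satisfy
\[
    L^2(\Pp)\ominus L^2(\Pi)=\bigoplus_{l\in\bZ^d}\{D\circ T_l:D\in\cD\},
    \qquad
    \cD:=L^2(\cA_0)\ominus L^2(\cA_{-e_d}).
\]
\end{theorem}

Freeness is not needed here, since an ergodic action that is not free has zero
entropy and one can take $\cA=\Pi$.

\begin{lemma}
\label{lem:approximation}
The measure $\sigma_0$ has a density $\rho S_0$. For every closed ball $K$ and
every window $h$,
\begin{equation}
\label{eq:conditional}
    \E\bigl[|Z_R^0(\cdot;h)|^2\bigm|\Pi\bigr]\longrightarrow\|h\|_2^2\rho S_0
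    \quad\text{in }L^1(\Pp\otimes\lambda_d|_K).
\end{equation}
Given $K$ and $\varepsilon>0$, there are a finite vector $D$ of bounded elements
of $\cD$ and a continuous function $a$ such that, almost surely,
\begin{equation}
\label{eq:approximation}
    \cN\bigl(Z_R^0(\cdot;h)-a\cdot z_R(\cdot;h,D)\bigr)\leq\varepsilon\|h\|_2
    \quad\text{for all windows }h,
\end{equation}
and such that $s(u):=\E|a(u)\cdot D|^2$ satisfies
$\|\sqrt s-\sqrt{\rho S_0}\|_{L^2(K)}\leq\varepsilon$.
\end{lemma}

\begin{proof}
Bounded functions are dense in $\cD$, as one sees by truncating and subtracting
the conditional mean. The cell moments of $M_0$ are orthogonal to $L^2(\Pi)$. By
Theorem~\ref{thm:perfect}, each of them is approximated in $L^2$ by a finite sum
$\sum_lD_{\alpha,l}\circ T_l$ with bounded $D_{\alpha,l}\in\cD$. Do this for
$|\alpha|\leq p$, and put $a_{\alpha,l}(u):=c_\alpha(u)\chi_u(-l)$. For large $p$
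and close enough approximations, Lemma~\ref{lem:ergodic}(a),(b) gives
\eqref{eq:approximation}. It gives the same bound in
$L^2(\Pp\otimes\lambda_d|_K)$.

The vectors $D\circ T_k$ are orthogonal conditionally on $\Pi$. Hence, by the
ergodic theorem,
\[
    \E\bigl[|a\cdot z_R(\cdot;h,D)|^2\bigm|\Pi\bigr]
    =R^{-d}\sum_k|h(k/R)|^2\,\E\bigl[|a\cdot D|^2\bigm|\Pi\bigr]\circ T_k
    \longrightarrow\|h\|_2^2\,s
\]
in $L^1(\Pp\otimes\lambda_d|_K)$. Let $v_R$ be the square root of the left side
of \eqref{eq:conditional}. By the triangle inequality, $v_R$ is asymptotically
within $\varepsilon\|h\|_2$ of $\|h\|_2\sqrt s$ in
$L^2(\Pp\otimes\lambda_d|_K)$. Since $\varepsilon$ is arbitrary, $v_R$ converges
in this space to a deterministic function. Lemma~\ref{lem:ergodic}(c) identifies
its square as a density of $\|h\|_2^2\sigma_0$ in the interior of $K$. All claims
follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
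Tightness follows from Lemma~\ref{lem:ergodic}(a). Let $K$ support the design,
and take $D,a,s$ from Lemma~\ref{lem:approximation}. For windows $g,h$ and
$y\in\mathbb Q^d$, apply Lemma~\ref{lem:martingale} in lexicographic order, with
$\cG=\Pi$ and
\[
    X_k=h(k/R)\,D\circ T_k,\qquad
    q_*=\|h\|_2^2\,s,\qquad
    \Psi_R(u)=\chi_u(y)\,e^{i\re Z_R^\Pi(u;g)} .
\]
By \eqref{eq:ergodic}, $q\to q_*$ uniformly on $K$ almost surely. The exceptional
probabilities in Lemma~\ref{lem:martingale} are summable in $R$. The
Borel--Cantelli lemma and \eqref{eq:approximation} give, almost surely,
\begin{equation}
\label{eq:characteristic}
    \limsup_R\Bigl|\int\Psi_R(u)\Bigl(e^{i\re Z_R^0(u;h)}
    -e^{-\|h\|_2^2s(u)/4}\Bigr)d\mu_R(u)\Bigr|\leq\varepsilon\|h\|_2 .
\end{equation}
Discard one null set for all rational $y$ and $\varepsilon$ and all $g,h$ in a
countable $L^2$-dense set of windows. By Lemma~\ref{lem:ergodic}(a),
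\eqref{eq:characteristic} then holds for all windows $g,h$.

Fix a pattern outside this null set, and let $(U,V,Z')$ have a limit law. For
$t,t'\in\bC^p$ take $g=\sum t_ih_i$ and $h=\sum t_i'h_i$. Since $s$ is
continuous, we may pass to the limit in \eqref{eq:characteristic}. Since $\mu$
has a bounded density, we may then let $\varepsilon\downarrow0$. This gives
\[
    \E\bigl[\chi_U(y)e^{i\re t\cdot V}e^{i\re t'\cdot Z'}\bigr]
    =\E\bigl[\chi_U(y)e^{i\re t\cdot V}e^{-\rho S_0(U)\|h\|_2^2/4}\bigr].
\]
Because $\E e^{i\re G(h)}=e^{-\|h\|_2^2/4}$, this is the characteristic function
of the asserted law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exponential}]
Here $S_0=S_\eta$, and $V=0$ by Lemma~\ref{lem:ergodic}(d). This proves the first
claim.

For the second we stratify along short segments, in the manner of \cite{DLS98}.
Fix a good pattern and consider the random entire function
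\[
    F_R(w):=Z_R\bigl(U;h(x)e^{2\pi iwx_1}\bigr),\qquad w\in\bC.
\]
For real $w$ it equals $Z_R(U+we_1/R;h)$. By \eqref{eq:sieve} and
\eqref{eq:ergodic}, its second moments are bounded locally uniformly in $w$. So
the $F_R$ are tight for locally uniform convergence. By Theorem~\ref{thm:one},
they converge in law to
\[
    F(w):=\sqrt{\rho S_\eta(U)}\,G\bigl(h(x)e^{2\pi iwx_1}\bigr).
\]
We couple them so that the convergence is almost sure.

Given $U$, the restriction of $F$ to $\bR$ is a nondegenerate stationary Gaussian
process with absolutely continuous spectrum, and hence is ergodic. Thus the real
analytic function $|F|^2$ is almost surely nonconstant, and has finitely many
critical points in $[0,1]$. Also $|F_R|^2\to|F|^2$ in $C^1[0,1]$. Change
variables away from the critical points and apply Scheff\'e's lemma. The images
of Lebesgue measure on $[0,1]$ under these functions then converge in total
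variation.

Averaging shows that the law of $I_R(U+\tau e_1/R)$, with $\tau$ independent and
uniform on $[0,1]$, converges in total variation to that of $S_\eta(U)W$. The laws
of $U+\tau e_1/R$ and $U$ are at total variation distance $o(1)$, because $U$ has
a density.
\end{proof}

\section{Finite ensembles}
\label{sec:ensembles}

\subsection{From entropy to martingale differences}

The filtration of Theorem~\ref{thm:perfect} has no meaning for $\eta_R$. We show
that (E3) nevertheless preserves the martingale property up to a small error.

Under (E1), the names of $\eta_R$ satisfy, for local $f,g$,
\begin{equation}
\label{eq:semicontinuity}
    \limsup_RR^{-d}H(f\text{-name}\mid g\text{-name})\leq\ent((f,g))-\ent(g).
\end{equation}
To see this, tile $\Lambda_R$ by translates of $\Lambda_L$, use subadditivity,
and average over the shifts of the tiling. Conditional entropy is concave and
continuous in the joint law. So the left side is at most $L^{-d}$ times the
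conditional entropy of the corresponding $\Lambda_L$-names of $\eta$. Now let
$L\to\infty$.

If $g$ is built from $\xi_j$, then $\ent((\xi_j,g))=\ent(\xi_j)$. Thus
\eqref{eq:semicontinuity} and (E3) give the lower bound in
\begin{equation}
\label{eq:all-local}
    R^{-d}H(g\text{-name of }\eta_R)\longrightarrow\ent(g)
    \qquad\text{for every local }g.
\end{equation}
The upper bound is \eqref{eq:semicontinuity} with trivial conditioning.

\begin{lemma}
\label{lem:transfer}
Let $(\eta_R)$ be an exact approximation. Let $D$ be a finite vector of bounded
elements of $\cD$, let $\pi$ be a $\Pi$-measurable vector with finitely many
values, and let $0<\delta<1$. There are local $\zeta',\pi'$ with
$\|\zeta'-D\|_2\leq2\delta$, $\|\pi'-\pi\|_2\leq\delta$ and
$|\zeta'|\leq\|D\|_\infty+1$ such that the following holds. If
$Y_k:=\zeta'(T_k\eta_R)$ and $\cG$ is generated by the $\pi'$-name of $\eta_R$,
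then
\[
    \limsup_RR^{-d}\sum_{k\in\Lambda_R}
    \E\bigl|\E[Y_k\mid\cG,\,Y_{\prec k}]\bigr|^2\leq C\sqrt\delta .
\]
Here $Y_{\prec k}:=(Y_l:l\in\Lambda_R,\ l\prec k)$, and $C$ depends only on
$\|D\|_\infty$.
\end{lemma}

\begin{proof}
Round $D$ to a finite-valued $\cA_0$-measurable vector $\zeta$ with
$|\zeta-D|\leq\delta$. Write $\zeta_J:=(\zeta\circ T_l)_{l\in J}$. The entropy
$\ent(\zeta)$ equals the conditional entropy of $\zeta$ given its lexicographic
past \cite{Con72}. Hence some finite $J\subset\{l\prec0\}$ has
$H(\zeta\mid\zeta_J)<\ent(\zeta)+\delta$. Since $\zeta_J$ is
$\cA_{-e_d}$-measurable, $|\E[\zeta\mid\zeta_J]|\leq\delta$. Also $\ent(\pi)=0$.

Approximate $\zeta,\pi$ in probability by local functions with the same ranges.
Entropy is continuous under such approximation. So, besides the stated norm
bounds, we can arrange that
\begin{equation}
\label{eq:coding}
    H(\zeta'\mid\zeta'_J)\leq\ent(\zeta')+2\delta,\qquad
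    \E\bigl|\E[\zeta'\mid\zeta'_J]\bigr|\leq2\delta,\qquad
    \ent(\pi')\leq\delta .
\end{equation}

We may ignore the $o(R^d)$ sites $k$ with $k+J\not\subset\Lambda_R$. Let $p_k$ be
the law of $Y_k$ given $(\cG,Y_{\prec k})$. Average the law of $(Y_k,Y_{k+J})$
over $k$, and let $\bar p(\cdot\mid\cdot)$ be the conditional law of the first
coordinate under this average. By (E1), the averaged law converges to that of
$(\zeta',\zeta'_J)$. The chain rule gives
\[
    R^{-d}\sum_k\E\,\mathrm{KL}\bigl(p_k\,\|\,\bar p(\cdot\mid Y_{k+J})\bigr)
    =H(\zeta'\mid\zeta_J')-R^{-d}H\bigl((Y_k)_{k\in\Lambda_R}\mid\cG\bigr)+o(1).
\]
By \eqref{eq:all-local}, the subtracted term is at least
$\ent(\zeta')-\ent(\pi')-o(1)$. So the right side is at most $3\delta+o(1)$.

By Pinsker's inequality, the means of $p_k$ and $\bar p(\cdot\mid Y_{k+J})$ differ
on average by $O(\sqrt\delta)+o(1)$. The average modulus of the latter mean tends
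to $\E|\E[\zeta'\mid\zeta_J']|\leq2\delta$. Since the $Y_k$ are bounded, the lemma
follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ensembles}}

\begin{proof}[Proof of parts \textup{(1)} and \textup{(2)}]
Let $K$ be a closed ball containing the support of $\mu$ in its interior. We
measure errors by the upper limit of their norms in
$L^2(\Pp\otimes\lambda_d|_K)$. Fix $\varepsilon>0$, and let $f_\alpha$ be the
cell moments of $M$. Choose $p,D,a,s$ as in the proof of
Lemma~\ref{lem:approximation}, and a finite-valued $\Pi$-measurable vector $\pi$
approximating $(\E[f_\alpha\mid\Pi])_{|\alpha|\leq p}$. We can arrange that
\begin{equation}
\label{eq:decomposition}
    \sum_{|\alpha|>p}\sup_K|c_\alpha|
    +\sum_{|\alpha|\leq p}\sup_K|c_\alpha|\,
    \Bigl\|f_\alpha-\pi_\alpha-\sum_lD_{\alpha,l}\circ T_l\Bigr\|_2
    \leq\varepsilon .
\end{equation}
Apply Lemma~\ref{lem:transfer}. Below, $o_\delta(1)$ tends to zero with $\delta$
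for fixed $\varepsilon$. Put
\[
    X_k:=Y_k-\E[Y_k\mid\cG,Y_{\prec k}],
    \qquad
    V_R(u):=R^{-d/2}\sum_{|\alpha|\leq p}c_\alpha(u)
    \sum_{k\in\Lambda_R}\chi_u(k)\,\pi'_\alpha(T_k\eta_R).
\]
The $X_k$ are martingale differences, bounded uniformly in $\delta$, and $V_R$ is
$\cG$-measurable.

By (E1) and (E2), the squared number of points of $\eta_R$ in a uniformly chosen
cell is uniformly integrable as $R\to\infty$. Each $f_\alpha$ differs from a
function of $\xi_j$ by at most
$C_\alpha\eta(Q)(2^{-j}+\ind_{\{\eta(Q)\geq j\}})$. Therefore, for local $f$, the
mean square of $f_\alpha-f$ over the cells of $\eta_R$ tends to
$\|f_\alpha-f\|_2^2$. Now \eqref{eq:series}, \eqref{eq:sieve},
\eqref{eq:decomposition} and Lemma~\ref{lem:transfer} give
\[
    Z_R(u)=V_R(u)+R^{-d/2}\sum_k\chi_u(k)\,a(u)\cdot X_k
\]
up to an error $O(\varepsilon)+o_\delta(1)$. By (E1) and
Lemma~\ref{lem:transfer}, the function $q:=R^{-d}\sum_k|a\cdot X_k|^2$ satisfies
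$\limsup_R\E\int|q-s|\,d\mu=o_\delta(1)$.

For $t\in\bC$ and $y\in\bR^d$, apply Lemma~\ref{lem:martingale} with $ta$ in place
of $a$, with $q_*=|t|^2s$, and with $\Psi(u)=\chi_u(y)e^{i\re tV_R(u)}$. Its
constants do not depend on $\delta$. Afterwards replace $s$ by $\rho S_0$. We get
\[
    \limsup_R\E\Bigl|\int\chi_u(y)\Bigl(e^{i\re tZ_R}
    -e^{i\re tV_R-|t|^2\rho S_0/4}\Bigr)d\mu(u)\Bigr|
    \leq C_t\varepsilon+o_\delta(1).
\]
Choose $\delta$ small in terms of $\varepsilon$, and let $\varepsilon\to0$
slowly with $R$. The expectation then tends to zero for a countable dense set of
$(y,t)$, and $\E\int(|Z_R|^2+|V_R|^2)\,d\mu$ stays bounded. So the two sequences
of random laws are tight, and every joint limit consists of two laws with the
same characteristic function. This proves (1).

For (2), choose a continuous $\psi$ supported in $K$ with $0\leq\psi\leq1$,
$\int\psi\,d\mu>1-\varepsilon$ and $\int\psi\,d\sigma_\Pi<\varepsilon^2$. As in
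the proof of Lemma~\ref{lem:ergodic}(c), the limit of
$\E\int\psi|V_R|^2\,d\lambda_d$ depends only on the limiting correlations of
$\pi'$. By (E1), it is the same for $\eta_R$ as for $\eta$. For $\eta$, the
function $V_R$ is within $O(\varepsilon)+o_\delta(1)$ of $Z_R^\Pi$. Hence the
limit is $O(\varepsilon^2)+o_\delta(1)$. The diagonal choice above can thus be
made with $V_R(U)\to0$ in probability.
\end{proof}

\begin{proof}[Proof of part \textup{(3)} and of the equivalence]
We make the Pinsker term periodic. Fix an integer $L$, and draw a point $\omega$
of the Pinsker factor. Given $\omega$, fill the cubes $Lk+LQ$, $k\in\bZ^d$, with
translated independent samples from the conditional law of $\eta|_{LQ}$ given
$\omega$. Let $\eta_R^{(L)}$ be the restriction of this pattern to $RQ$.

Every cell count has the law of $\eta(Q)$, so (E2) holds. As $R\to\infty$, the
empirical average of a local $f$ is eventually within $O(1/L)$ of
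$\E[L^{-d}\sum_{k\in\Lambda_L}f\circ T_k\mid\Pi](\omega)$, by the law of large
numbers. This tends to $\E f$ in probability as $L\to\infty$.

Conditioning on $\Pi$ does not lower the entropy per site \cite{GTW00}, and the
conditional entropy per site is an infimum over cubes. Hence
\[
    H(\xi_j\text{-name of }\eta_R^{(L)})
    \geq\lfloor R/L\rfloor^d
    H\bigl((\xi_j\circ T_k)_{k\in\Lambda_L}\bigm|\Pi\bigr)
    \geq\lfloor R/L\rfloor^dL^d\ent(\xi_j).
\]

Given $\omega$, the infinite pattern is Bernoulli under $L\bZ^d$. Its Pinsker
term is its mean, which is periodic and so has pure point spectrum. By
independence of the cubes, the remaining term has spectral density
\[
    v_L(u):=\E\bigl[|Z_L^0(u;\ind_Q)|^2\bigm|\Pi\bigr](\omega).
\]
Apply Theorem~\ref{thm:one} and Lemma~\ref{lem:ergodic}(d) to the lattice
$L\bZ^d$. The law of $(U,Z_R(U))$ given the pattern converges almost surely to
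that of $(U,\sqrt{v_L(U)}\,G(\ind_Q))$. By \eqref{eq:conditional},
$v_L\to\rho S_0$ in $L^1(\Pp\otimes\mu)$. If $L=L(R)\to\infty$ slowly enough,
$\eta_R^{(L)}$ is therefore an exact approximation with $V_R=0$.

If $\sigma_\Pi$ is singular, then $S_0=S_\eta$, and (2) gives the exponential
law. Otherwise let $U$ be uniform on a ball charged by the absolutely continuous
part of $\sigma_\Pi$. Then $\E S_0(U)<\E S_\eta(U)<\infty$. So $S_0(U)W$ and
$S_\eta(U)W$ have different laws, and the approximation just constructed violates
the exponential law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
For subsets of $\bZ^d$, each $\xi_j$ records only whether the origin is occupied.
Suppose that the bound fails for some design and some $\varepsilon$. Then there
are $R_j\to\infty$ for which more than $e^{(\ent(\eta)-1/j)R_j^d}$ patterns are
$j$-typical and $\varepsilon$-exceptional. The uniform laws on these sets form an
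exact approximation that violates the exponential law. So $\sigma_\Pi$ is not
singular.

Conversely, suppose that $\sigma_\Pi$ is not singular. Take the design and the
approximation from the end of the preceding proof. For some $\varepsilon>0$ and
every $j$, its patterns are $j$-typical and $\varepsilon$-exceptional with
probability tending to one. If the bound held, their entropy would be at most
$(\ent(\eta)-c+o(1))R^d$, contrary to (E3).
\end{proof}

\section{Applications and variants}
\label{sec:applications}

\subsection{Testing hyperuniformity in a joint regime}
\label{subsec:test}

Put $A_r:=\sigma_M(B_r)/(\rho\lambda_d(B_r))$. The test of \cite{Bjo26a} draws
$m$ independent uniform frequencies from each of $B_r$ and $B_{\kappa r}$, where
$\kappa>1$. From the two sample means of the periodogram it forms
$\widehat s_r:=(\theta\bar y_r-\bar y_{\kappa r})/(\theta-1)$, with a fixed
$\theta>1$. It rejects hyperuniformity if $\widehat s_r$ exceeds a bias allowance
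$b_r>0$ plus a fixed multiple of the sample standard error. Let $s_r$ be the same
combination of $A_r$ and $A_{\kappa r}$. In \cite{Bjo26a}, $R$ tends to infinity
before $m$. We use the centered periodogram $I_R$.

\begin{corollary}
\label{cor:test}
Let $\eta$ be as in Theorem~\ref{thm:one}, with
$\sigma_\Pi(\overline{B_{\kappa r}})=0$. For almost every pattern and every
sequence $m(R)\to\infty$, the rejection probability given the pattern tends to
$0$ if $s_r<b_r$, and to $1$ if $s_r>b_r$.
\end{corollary}

\begin{proof}
Let $U$ be uniform on $B_a$, where $a\in\{r,\kappa r\}$. By
Lemma~\ref{lem:ergodic}(c), $Z_R^\Pi\to0$ in $L^2(B_a)$, and the mean of $I_R(U)$
tends to $A_a$. By Theorem~\ref{thm:one}, $I_R(U)\dto S_\eta(U)W$, which also has
mean $A_a$. So the $I_R(U)$ are uniformly integrable. Hence each sample mean
converges in probability to $A_a$, and the sample maximum is $o(m)$ in
probability. The squared standard error of that mean is at most
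$(m-1)^{-1}\bar y_a\max_jy_{a,j}$, and so tends to zero.
\end{proof}

In the low-frequency model of \cite{Bjo26a}, hyperuniformity implies
$s_r\leq b_r$. Any enlargement of the remainder constant makes this strict. No
square integrability of $S_\eta$ is needed here. One may also replace $\rho$ in
$I_R$ by the empirical intensity, since by Lemma~\ref{lem:ergodic}(a) this changes
$Z_R$ by $o(1)$ in $L^2(\mu_R)$.

\subsection{Gibbs ensembles}
\label{subsec:gibbs}

Let $R^d\cK_R$ be the relative entropy of $\eta_R$ with respect to the unit
Poisson process on $RQ$. Let $\cK$ be the specific relative entropy of $\eta$,
that is, the supremum over $R$ of the same quantity for $\eta|_{RQ}$. These are
the entropy terms of the Gibbs variational principle.

\begin{proposition}
\label{prop:relative}
If \textup{(E1)} holds and $\limsup_R\cK_R\leq\cK<\infty$, then \textup{(E3)}
holds.
\end{proposition}

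\begin{proof}
Define $\cK_R^{(j)}$ and $\cK^{(j)}$ in the same way for $\xi_j$-names. Poisson
cells are independent, so $\cK_R^{(j)}$ is the expected average of a local
function minus the entropy per site of the name. For $i>j$,
\eqref{eq:semicontinuity} gives
$\liminf_R(\cK_R^{(i)}-\cK_R^{(j)})\geq\cK^{(i)}-\cK^{(j)}$. We have
$\cK_R^{(i)}\leq\cK_R$, and $\cK^{(i)}\uparrow\cK$ by exchanging two suprema.
Hence $\limsup_R\cK_R^{(j)}\leq\cK^{(j)}$, which is the lower bound in (E3).
\end{proof}

On the lattice, Corollary~\ref{cor:gap} gives exponential bounds. Suppose that
$\eta\subset\bZ^d$ is the only translation-invariant Gibbs state of an absolutely
summable translation-invariant interaction, and that $\sigma_\Pi$ is singular.
Consider the Gibbs law on $\Lambda_R$ with any boundary condition. The set of
patterns that are not $j$-typical has exponentially small probability
\cite{FO88}. By the variational principle, for large $R$ each $j$-typical pattern
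has probability at most $e^{-(\ent(\eta)-\delta_j)R^d}$, where $\delta_j\to0$.
Taking $j$ large, we find that the pattern is $\varepsilon$-exceptional with
probability at most $e^{-c'R^d}$, for some $c'>0$ and all large $R$.

\subsection{Zeros of the Fourier transform}
\label{subsec:zeros}

Since Theorem~\ref{thm:one} holds jointly in the windows, it also controls zeros.

\begin{corollary}
\label{cor:zeros}
Let $(X_k)$ be a real stationary ergodic sequence with finite variance. Assume
that $\E[X_0\mid\Pi]$ has singular spectral measure, and that the absolutely
continuous part of the spectral measure of $X_0$ has an almost everywhere positive
density. Then, almost surely,
\begin{enumerate}
\item $\sum_{k=1}^nX_kz^k$ has $(1/2+o(1))n$ zeros in the unit disc;
\item $\sum_{k=1}^nX_k\cos kt$ has $(2/\sqrt3+o(1))n$ zeros in $[0,2\pi)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:one} to $\sum_kX_k\delta_k$, with $U$ uniform on $[0,1]$.
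As in the proof of Corollary~\ref{cor:exponential}, for almost every sequence the
entire functions
\[
    F_n(w):=n^{-1/2}\sum_{k=1}^nX_ke^{ik(2\pi U+w/n)}
\]
converge in law to a nonzero multiple of
$F(w):=G(\ind_{(0,1]}(x)e^{iwx})$. We use the zero intensities of stationary
Gaussian analytic functions \cite{Fel13}, counted per unit horizontal length.

The function $F$ has on average $1/(4\pi)$ zeros in each open half-plane, and
$F_n$ has period $2\pi n$. Apply Hurwitz's theorem and Fatou's lemma on bounded
rectangles that exhaust a half-strip. This gives at least $(1/2-o(1))n$ zeros on
each side of the unit circle. There are at most $n$ in total, which proves (1).

The function $F(w)+\overline{F(\bar w)}$ has covariance proportional to
$(\sin t)/t$ on $\bR$. It has on average $1/(\pi\sqrt3)$ real zeros, all simple,
and $(1-1/\sqrt3)/\pi$ nonreal ones. The same argument gives the cosine polynomial
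at least $(2/\sqrt3-o(1))n$ real zeros and at least $(2-2/\sqrt3-o(1))n$ nonreal
zeros per period. There are at most $2n$ in total, which proves (2).
\end{proof}

For independent signs, Yakir \cite{Yak21} proved (1) in probability. Almost sure
laws of type (2) were obtained in \cite{AP21} for independent coefficients with
higher moments, and in \cite{APP22} for Gaussian coefficients under further
conditions on the spectral density.

\section{Conclusion}
\label{sec:conclusion}

For an ergodic point process with local second moments, the Pinsker decomposition
separates the Fourier transform of almost every pattern into a zero-entropy term
and Gaussian noise. The noise persists in every exact approximation, and the
exponential law holds in all of them precisely when the zero-entropy term has
singular spectrum. The size of the entropy gap in Corollary~\ref{cor:gap} is not
determined here, even for independent sites.

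\end{document}
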